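# Non-Convex Support Vector Classification as Norm Maximization: The Optimal Exponent 1/p − 2/p³

Claude

*Autonomous unpublished manuscript*

## Abstract

The EC-SVM of Norton, Mafusalov and Uryasev (2017) minimizes the Buffered Probability of Exceedance (bPOE) of a classification loss normalized by an arbitrary norm. For negative parameter values it is non-convex. We ask how well this case can be solved in polynomial time, and how the answer depends on the norm. For $n$ regularized features and the $L_p$ norm with $p\ge2$, the best approximation ratio is $n^{1/p-2/p^3}$, up to factors $n^{\varepsilon}$. An algorithm based on linear programming attains this exponent, and no polynomial-time algorithm improves it unless the randomized Exponential Time Hypothesis fails. More generally, let $\varphi(j)$ be the norm of a vector with $j$ unit entries. For every symmetric norm with $\varphi(j)/\sqrt j$ non-increasing, the best ratio is $\varphi(n/\varphi(\varphi(n)^2))$ in the same sense. For $1\le p<2$, we place the exponent between $1/(p+2)$ and $1/(2p)$. The results also hold for maximizing a norm over a projection of an explicitly given polytope. There they improve the classical oracle bounds by a polynomial factor for every $1<p<\infty$.

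**Keywords:** Support Vector Machines, Buffered Probability of Exceedance, Robust Optimization, Norm Maximization, Hardness of Approximation

## 1. Introduction

Norton et al. (2017) showed that the soft margin SVM, with any regularization norm, minimizes a buffered probability. Their formulation, the EC-SVM, has a real parameter $C$. When $C\ge0$ it is convex and treats disturbances of the data pessimistically. When $C<0$ it treats them optimistically, and it corresponds to the non-convex range of the Eν-SVM (Pérez-Cruz et al., 2003; Takeda and Sugiyama, 2008). For that range they proposed a local method. This leaves open how close an efficient method can come to the global optimum, and whether the choice of norm matters.

The question is equivalent to maximizing a norm over a polyhedron. Brieden et al. (2001) approximate the maximum $L_p$ norm over a convex body within $n^{1/2}$ for $p\le2$ and $n^{1/p}$ for $p\ge2$, up to logarithms. For bodies given by an oracle, they prove these exponents optimal among deterministic algorithms, and also among randomized ones when $p=2$. For explicit polytopes the problem is NP-hard (Bodlaender et al., 1990) and resists constant-factor approximation (Brieden, 2002). Bhattiprolu (2026) proves inapproximability for the Euclidean radius of sections of the $L_1$ ball. Hopkins and Tiegel (2026) obtain polynomial improvements when the feasible set is an ellipsoid. We know of no published polynomial improvement over the oracle bounds for general polytopes.

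In this paper, we first give one algorithm for all symmetric norms. We then prove a matching lower bound for every symmetric norm that grows no faster than the Euclidean norm. The resulting dependence on $p$ is unexpected. In the oracle model, the problem becomes easier as $p$ increases from 2. For explicit data, it becomes harder until $p=\sqrt6$, and the Euclidean norm is a strict local minimum of difficulty.

Two limitations should be stated. The bounds do not meet for $p<2$. Also, the matching lower bound uses unregularized features in addition to the intercept. When every feature is regularized, we prove the slightly smaller exponent $1/p-1/p^2$ for $p\ge2$.

Several ingredients are borrowed. Our linear program is an affine decision rule, a device used for convex maximization by Selvi et al. (2022). The random rounding is in the spirit of Nemirovski et al. (1999). The lower bound uses the row-column consistency idea of low-degree testing (Polishchuk and Spielman, 1994), the codes of Gabidulin (1985), and conditioning as in Sherali and Adams (1990). Tables of linear measurements of a satisfying assignment also appear in recent lattice reductions (arXiv:2612.12869).

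Section 2 sets up the problem. Section 3 connects it to norm maximization. Section 4 gives the algorithm and Section 5 the lower bounds. Section 6 collects the exponents. Two longer proofs are in the appendices.

## 2. The Non-Convex EC-SVM and Symmetric Norms

In this section, we define the quantity to be approximated and record the facts about norms that we need.

### 2.1 The Critical Threshold

We are given rational feature vectors $X_i\in\mathbb R^{n+d}$ and labels $y_i\in\{-1,+1\}$, for $i=1,\dots,N$. A classifier has regularized weights $w\in\mathbb R^n$, unregularized weights $v\in\mathbb R^d$, and intercept $b$. Its loss $L$ has the equally probable values $L_i=-y_i((w,v)^TX_i+b)$. The EC-SVM is

$$\min_{w,v,b}\ \sum_{i=1}^N\,[L_i+C\|w\|+1]^+ .$$

Norton et al. (2017) take $d=0$. In their robust interpretation, $n$ counts the features subject to disturbance, and our $d$ further features are measured exactly.

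For $\nu\in(0,1)$, the superquantile is (Rockafellar and Uryasev, 2002)

$$\bar q_{1-\nu}(L)=\min_\gamma\ \gamma+\nu^{-1}E[L-\gamma]^+, \tag{1}$$

and any $(1-\nu)$-quantile of $L$ is a minimizer. The bPOE of a loss at threshold $z$ is below $\nu$ exactly when this superquantile is below $z$. Hence some classifier has normalized bPOE below $\nu$ at threshold $-C$ exactly when $-C$ exceeds

$$z^*=\inf_{w\ne0,\,v,\,b}\ \frac{\bar q_{1-\nu}(L)}{\|w\|}. \tag{2}$$

The *non-convex case* is $z^*>0$. Here $z^*$ is the amount of optimism needed to reach level $\nu$. An algorithm has *ratio* $R$ if, whenever $z^*>0$, it returns with probability at least $0.99$ a classifier whose value in (2) is at most $Rz^*$.

### 2.2 Symmetric Norms

A norm is *symmetric* if it is invariant under permutations and sign changes of coordinates. Put $\varphi(j)=\|e_1+\dots+e_j\|$, with $\varphi(1)=1$. For complexity statements, we fix one norm in each dimension and assume that $\varphi$ can be computed in time polynomial in $n$.

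Let $x^\downarrow_j$ be the $j$-th largest absolute entry of $x$, and define

$$\|x\|_\diamond=\max_{j\le n}\ \frac{\varphi(j)}{j}\sum_{i\le j}x_i^\downarrow .$$

This is a maximum of $n$ scaled superquantiles, so it has a linear programming description of polynomial size.

**Property 1** *The function $\varphi(j)$ is non-decreasing, $\varphi(j)/j$ is non-increasing, and*

$$\max_j\varphi(j)x_j^\downarrow\ \le\ \|x\|_\diamond\ \le\ \|x\|\ \le\ (1+\log_2n)\max_j\varphi(j)x_j^\downarrow. \tag{3}$$

These facts are standard. A symmetric norm does not increase when coordinates are shrunk or averaged, which gives the monotonicity statements and the middle inequality. For the last inequality, split the sorted coordinates into blocks of sizes $1,2,4,\dots$.

## 3. Connecting the EC-SVM and Norm Maximization

Here we give reductions in both directions. Let $\mathcal K=\{\theta: s_i^T\theta\ge0,\ i=1,\dots,J\}$ be a rational cone. Write $t(\theta)=s_1^T\theta$, and let $T\theta$ be the first $n$ coordinates of $\theta$. The associated polyhedron is $P=\{\theta\in\mathcal K:t(\theta)=1\}$.

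**Proposition 1** *Given data with $z^*>0$, one can construct $P$ with $J=2N+2$, $0\in TP$, and $\max_P\|T\theta\|=1/z^*$. Every $\theta\in P$ with $T\theta\neq0$ gives a classifier whose value in (2) is at most $1/\|T\theta\|$.*

**Proof** Take $\theta=(w,v,b,\gamma,\xi,t)$ with the constraints

$$t\ge0,\qquad \xi_i\ge0,\qquad \xi_i\ge L_i-\gamma,\qquad \gamma+\frac1{\nu N}\sum_i\xi_i\le t .$$

By (1), a classifier extends to a point of $P$ exactly when $\bar q_{1-\nu}(L)\le1$. The claims follow by homogeneity. ■

**Proposition 2** *Fix a rational $\nu\in(0,1)$. From $\mathcal K$ one can construct data in polynomial time such that:*

- *$z^*\le t(\theta)/\|T\theta\|$ for every $\theta\in\mathcal K$ with $T\theta\ne0$;*
- *if $B\ge1$ and $\|T\theta\|\le B\,t(\theta)$ on $\mathcal K$, then $z^*\ge1/B$.*

**Proof** Let $\Delta(\theta)=\sum_i[-s_i^T\theta]^+$. Hoffman's error bound, with its constant bounded by subdeterminants (Schrijver, 1986, Section 10.4), gives a computable number $H$ of polynomial bit length with the following property. For every $\theta$, some $\theta'\in\mathcal K$ satisfies

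$$\|\theta-\theta'\|_1+|t(\theta)-t(\theta')|\le H\Delta(\theta).$$

Set $F=t+H\Delta$. Then $F=t$ on $\mathcal K$. Under the hypothesis of the second claim, every $\theta$ satisfies

$$\|T\theta\|\le B\,t(\theta')+\|\theta-\theta'\|_1\le B\,F(\theta).$$

It therefore suffices to build data for which $\min_b\bar q_{1-\nu}(L)=F(\theta)$, where $\theta=(w,v)$.

Choose an integer $c$ with $1/c<\min(\nu,1-\nu)$. List $(c-1)J$ copies of $s_1$, together with the $J$ vectors $s_1-\nu cJHs_i$. Each listed vector $a$ yields the two examples $(-a,+1)$ and $(a,-1)$, whose losses are $a^T\theta\mp b$. The superquantile is convex and even in $b$, so $b=0$ is optimal. At $b=0$, at least a fraction $1-1/c$ of the losses equal $t(\theta)$. Thus $t(\theta)$ is a $(1-\nu)$-quantile, and (1) equals $F(\theta)$. ■

## 4. An Algorithm for Every Symmetric Norm

In this section, we prove the upper bound. Define

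$$m=\left\lfloor \frac{n}{\sum_{j\le n}\varphi(j)^{-2}}\right\rfloor,\qquad \kappa=\frac n{\varphi(m)},\qquad \Gamma=\max_{j\le n}\ \varphi(j)\min\left\{1,\sqrt{\kappa/j}\right\}.$$

Note that $1\le m\le n$. By (3),

$$\|u\|_\diamond\le1\quad\Longrightarrow\quad \|u\|_\infty\le1\ \text{ and }\ \frac mn\|u\|_2^2\le1. \tag{4}$$

**Theorem 1** *Suppose that $TP$ is bounded and contains $0$. A randomized polynomial-time algorithm approximates $\max_P\|T\theta\|$ within a factor $O(\Gamma\log(2n)\sqrt{\log(2J)})$. Consequently, the non-convex EC-SVM admits ratio $O(\Gamma\log(2n)\sqrt{\log(2N)})$.*

### 4.1 The Search Directions

Consider the following linear program in a vector $\bar\theta$ and a matrix $Z$ with $n$ columns:

$$\Lambda=\max\ \operatorname{tr}(TZ)\quad \text{s.t.}\quad t(\bar\theta)=1,\qquad \|Z^Ts_i\|_\diamond\le s_i^T\bar\theta\quad(i=1,\dots,J). \tag{5}$$

Since $TP$ is bounded, $T\theta\in t(\theta)\,TP$ for all $\theta\in\mathcal K$. The constraints of (5) place $\bar\theta\pm Ze_j$ in $\mathcal K$ with $t\le2$, so (5) is bounded. It is feasible with $Z=0$. Linear programming duality therefore provides vectors $v_i\in\mathbb R^n$ and numbers $\lambda_i$ such that

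$$T=\sum_iv_is_i^T,\qquad \sum_i\lambda_is_i=\Lambda s_1,\qquad \|v_i\|_\diamond^*\le\lambda_i, \tag{6}$$

where the star denotes the dual norm.

The algorithm maximizes $a^TT\theta$ over $P$, using a fixed deterministic solver, for each of these directions $a$:

1. the $2n$ vectors $\pm e_j$;
2. the $J$ vectors $v_i$;
3. $5n^2$ independent copies of a random vector $\sigma$, whose entries are independent, equal $+1$ and $-1$ with probability $m/(2n)$ each, and are zero otherwise.

It returns the solution with the largest value of $\|T\theta\|_\diamond$. Call this value $M$.

### 4.2 Proof of Theorem 1

Fix $\theta\in P$ and let $w=T\theta$. The first family of directions gives $\|w\|_\infty\le M$. The second family, together with (6), gives

$$\|w\|_2^2=\sum_i(s_i^T\theta)\,v_i^Tw\le\sum_i(s_i^T\theta)\,\lambda_iM=\Lambda M. \tag{7}$$

We use the third family to bound $\Lambda$. Let $(\bar\theta,Z)$ solve (5). Let $M(\sigma)$ be the value of $\|T\theta\|_\diamond$ obtained from direction $\sigma$, and define

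$$B(\sigma)=\max_{i:\ s_i^T\bar\theta>0}\frac{|s_i^TZ\sigma|}{s_i^T\bar\theta}.$$

The point $B(\sigma)\bar\theta+Z\sigma$ lies in $\mathcal K$ and has $t\le2B(\sigma)$. Hence

$$B(\sigma)\,\sigma^TT\bar\theta+\sigma^TTZ\sigma\ \le\ 2B(\sigma)\,\|\sigma\|_\diamond^*\,M(\sigma).$$

The first term is odd in $\sigma$. Taking expectations yields

$$\frac mn\Lambda\ \le\ 2\,E\left[B(\sigma)\,\|\sigma\|_\diamond^*\,M(\sigma)\right]. \tag{8}$$

We bound the three factors in turn.

By (4) and Bernstein's inequality, $\Pr(B(\sigma)>\tau)\le2J\exp(-\tau^2/(2+2\tau/3))$. Thus $(E B(\sigma)^4)^{1/4}=O(\log 2J)$.

If $\sigma$ has $j\ge1$ nonzero entries, then Property 1 gives

$$\|\sigma\|_\diamond^*\le \frac j{\varphi(j)}\le\left(1+\frac jm\right)\frac m{\varphi(m)}.$$

The count $j$ is binomial with mean $m\ge1$. Thus $(E(\|\sigma\|_\diamond^*)^4)^{1/4}=O(m/\varphi(m))$.

Finally, with probability at least $1-e^{-5}$, the best of the $5n^2$ trials reaches the $(1-n^{-2})$-quantile of $M(\sigma)$. On this event, a fresh $\sigma$ has $M(\sigma)>M$ with probability at most $n^{-2}$. We always have $M(\sigma)\le nM$, because all coordinates on $TP$ are bounded by $M$. Thus $E_\sigma M(\sigma)^2\le2M^2$.

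Hölder's inequality in (8) now gives $\Lambda=O(\kappa M\log2J)$. Combining this with (7) and $\|w\|_\infty\le M$,

$$w_j^\downarrow\le O\big(M\sqrt{\log 2J}\big)\min\left\{1,\sqrt{\kappa/j}\right\}.$$

The first claim follows from (3), and the second from Proposition 1. ■

## 5. A Matching Lower Bound

In this section, we show that Theorem 1 is optimal for norms that satisfy

$$\varphi(j)/\sqrt j\ \text{ is non-increasing.} \tag{9}$$

This class contains every $L_p$ norm with $p\ge2$. Put

$$h=\lceil\varphi(n)^2\rceil,\qquad \Gamma_0=\varphi\big(\lceil n/\varphi(h)\rceil\big).$$

Under (9), we have $h\le n$ and $\varphi(n)\sqrt{j/n}\le\varphi(j)\le\varphi(n)$. It follows that $h/(4+4\ln n)\le m\le h$. Also, $\Gamma$ is within a factor $\sqrt2$ of $\varphi(\lceil\kappa\rceil)$. So $\Gamma$ and $\Gamma_0$ agree up to a factor $O(\log 2n)$.

We use the randomized form (rETH) of the Exponential Time Hypothesis of Impagliazzo and Paturi (2001). It states that, for some $c_0>0$, no bounded-error algorithm decides 3-SAT on $\ell$ variables in time $O(2^{c_0\ell})$.

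**Theorem 2** *Assume rETH. Fix a family of symmetric norms satisfying (9), a rational $\nu\in(0,1)$, and constants $\varepsilon,c>0$. No randomized polynomial-time algorithm for the non-convex EC-SVM has ratio $n^{-\varepsilon}\,\Gamma_0\,(\log N)^c$.*

### 5.1 A Polytope That Encodes a Formula

Take a 3-SAT formula on $\ell$ variables. Let $k$ be a large constant, let $\ell$ be large in terms of $k$, and set

$$Q=2^{\lceil\ell/k^2\rceil},\qquad n=\lfloor\sqrt Q/k\rfloor .$$

Let $\mathbb F$ be the field with $Q$ elements. After padding, an assignment is a matrix $A\in\mathbb F^{k\times k}$ whose entries are written in a fixed binary basis. For $u,\alpha\in\mathbb F$, define

$$\Phi(u)=(u,u^2,u^4,\dots,u^{2^{k-1}}),\qquad \vec\alpha=(1,\alpha,\dots,\alpha^{k-1})^T.$$

The map $\Phi$ is additive. If $u_1,\dots,u_k$ are independent over $\mathbb F_2$, then the matrix with rows $\Phi(u_i)$ is invertible (Lidl and Niederreiter, 1997, Lemma 3.51). So the $k$ *rows* $\Phi(u_i)A$ determine $A$, and they do so additively.

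Fix an $\mathbb F_2$-subspace $W\subseteq\mathbb F$ with $|W|\le n$. The polytope $P_W$ has the following variables, for $u\in W$ and $\alpha\in\mathbb F$:

- a probability distribution $\mu_u$ on row vectors $r\in\mathbb F^k$;
- a probability distribution $\pi_\alpha$ on column vectors $c\in\mathbb F^k$;
- a joint distribution $\mu_{u,\alpha}$ with these marginals, supported on pairs with $r\vec\alpha=\Phi(u)c$.

We add constraints for the clauses. Fix a clause and independent $u_1,\dots,u_k\in W$. If $A$ is recovered from rows $r_1,\dots,r_k$, then the three bits read by the clause equal $\sum_ig_i(r_i)$ for certain additive maps $g_i:\mathbb F^k\to\mathbb F_2^3$. For all $a_1,\dots,a_k\in\mathbb F_2^3$ whose sum falsifies the clause, and all $\alpha$ and $c$, we require

$$\sum_{i=1}^k\mu_{u_i,\alpha}\big(g_i^{-1}(a_i)\times\{c\}\big)\le(k-1)\,\pi_\alpha(c). \tag{10}$$

The description has size $Q^{O(k)}=2^{O(\ell/k)}$, with absolute constants in the exponents. A satisfying assignment $A$ gives a point of $P_W$, by placing all mass on $r=\Phi(u)A$ and $c=A\vec\alpha$. We call it the *honest point*.

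**Proposition 3** *If the formula is unsatisfiable, then every point of $P_W$ satisfies*

$$\sum_{u\in W}\ \sum_{r:\ \mu_u(r)>1/n}\mu_u(r)\ \le\ 2^k .$$

At an honest point this sum equals $|W|$. The proof is in Appendix A.

### 5.2 Random Characters

Choose independent uniformly random additive characters $\chi_1,\dots,\chi_n:\mathbb F^k\to\{-1,+1\}$. For each $u\in W$, define a vector that is linear in the variables of $P_W$:

$$f_u=\Big(\sum_r\mu_u(r)\chi_j(r)\Big)_{j\le n}.$$

**Proposition 4** *Suppose that the formula is unsatisfiable. With probability $1-o(1)$, every point of $P_W$ admits a decomposition $f_u=f_u'+f_u''$ with*

$$\sum_{u\in W}\|f_u'\|_\infty\le2^k,\qquad \|f_u''\|_2\le\beta\ \text{ for all }u,$$

*where $\beta=O_k(\log^2n)$.*

**Proof** Let $G$ be the $n\times Q^k$ matrix with entries $\chi_j(r)$. We use the restricted isometry theorem for randomly sampled bounded orthonormal systems (Rudelson and Vershynin, 2008; Foucart and Rauhut, 2013, Theorem 12.31). It gives an absolute constant $c_1$ such that, with probability $1-o(1)$, we have $\|Gx\|_2\le\sqrt{2n}\,\|x\|_2$ for every $x$ with at most $s=\lfloor n/(c_1\ln^4Q^k)\rfloor$ nonzero entries.

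Let $f_u'$ be the contribution of the atoms of $\mu_u$ larger than $1/n$. Proposition 3 gives the first bound. Sort the remaining atoms in decreasing order and split them into blocks of size $s$. The first block has Euclidean norm at most $\sqrt s/n$. Each later block has Euclidean norm at most $s^{-1/2}$ times the mass of the previous block. Hence $\|f_u''\|_2\le2\sqrt{2n/s}$. ■

### 5.3 Proof of Theorem 2

The construction rests on one fact: the average of a character over a subgroup is either 0 or 1. An average of the vectors $f_u$ is therefore sparse and large at an honest point. In the unsatisfiable case it is small, apart from a short Euclidean error. We use this average to cap a second, signed average.

*Construction.* Let $a$ be the largest power of two not exceeding $\varphi(h)$. Let $e$ be the largest power of four not exceeding $h/\varphi(h)^2$, a number that is at least 1 by (9). Then

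$$ae\le n,\qquad a\sqrt e\ge\varphi(n)/4 .$$

Take $W=U\oplus V$ with $|U|=a$ and $|V|=e$. Choose independent random signs $\epsilon_{j,u'}$ for $j\le n$ and $u'\in V$. Adjoin to $P_W$ the variables

$$\omega_j=\frac1a\sum_{u\in U}f_{u,j},\qquad w_j=\frac1{a\sqrt e}\sum_{u\in U}\sum_{u'\in V}\epsilon_{j,u'}f_{u+u',j}, \tag{11}$$

and the constraints

$$|w_j|\le\lambda\,\omega_j,\qquad \lambda=\lceil2\sqrt{\ln n}\rceil. \tag{12}$$

We compare the maximum of $\|w\|$ in the two cases.

*Satisfiable case.* Fix a satisfying $A$. For each $j$, the map $\psi_j(u)=\chi_j(\Phi(u)A)$ is a character of $W$. At the honest point, $\omega_j$ is therefore 1 if $\psi_j$ is trivial on $U$, and 0 otherwise. Moreover,

$$w_j=\omega_j\eta_j,\qquad \eta_j=e^{-1/2}\sum_{u'\in V}\epsilon_{j,u'}\psi_j(u').$$

The event $\omega_j=1$ has probability at least $1/a$. The variable $\eta_j$ is a normalized sum of independent signs, and it is independent of $\chi_j$.

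By Hoeffding's inequality, $|\eta_j|\le\lambda$ for all $j$ with probability at least $1-2/n$. The honest point then satisfies (12). By the Paley–Zygmund inequality, $\Pr(|\eta_j|\ge1/2)\ge3/16$. The coordinates are independent and $n/a\ge\sqrt n$. So with probability $1-o(1)$, at least $n/(8a)$ coordinates have $|w_j|\ge1/2$. Property 1 gives

$$\|w\|\ge\Gamma_0/16. \tag{13}$$

*Unsatisfiable case.* By Proposition 4, $w$ is the sum of a vector with entries at most $2^k/(a\sqrt e)$ and a vector of Euclidean norm at most $\beta\sqrt e$. Likewise, $\omega$ is the sum of a vector with entries at most $2^k/a$ and a vector of Euclidean norm at most $\beta$. With (12), we obtain two bounds:

$$w_j^\downarrow\le\frac{2^{k+2}}{\varphi(n)}+\frac{\beta\sqrt h}{\varphi(h)\sqrt j},\qquad\quad w_j^\downarrow\le\lambda\left(\frac{2^{k+1}}{\varphi(h)}+\frac\beta{\sqrt j}\right).$$

For $j\ge h$, the first bound and (9) give $\varphi(j)w_j^\downarrow\le2^{k+2}+\beta$. For $j\le h$, the second bound and $\varphi(j)\le\sqrt j$ give $\varphi(j)w_j^\downarrow\le\lambda(2^{k+1}+\beta)$. By (3), every feasible point has

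$$\|w\|=O_k(\log^4n). \tag{14}$$

*Conclusion.* Homogenize the system with a variable $t\ge0$. All variables are explicitly bounded, so the only point of the resulting cone with $t=0$ is the origin. Apply Proposition 2. The data always lie in the non-convex case, and $\log N=O_k(\log n)$.

By (13) and (14), with probability $1-o(1)$ we have $z^*\le16/\Gamma_0$ in the satisfiable case and $z^*=\Omega_k(\log^{-4}n)$ in the unsatisfiable case. An algorithm with the stated ratio would separate these cases for large $n$. Its output can be evaluated with $\|\cdot\|_\diamond$, which loses only a further logarithm. This decides 3-SAT in time $2^{O(\ell/k)}$, with a constant independent of $k$. Taking $k$ large contradicts rETH. ■

### 5.4 Small p and Fully Regularized Classifiers

The same polytope gives two further bounds, proved in Appendix B.

**Theorem 3** *Assume rETH, and fix $\varepsilon>0$ and a rational $\nu\in(0,1)$. For the $L_p$ norm, no randomized polynomial-time algorithm for the non-convex EC-SVM has either of the following ratios:*

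*(a) $n^{1/(p+2)-\varepsilon}$, when $1\le p\le2$;*

*(b) on instances with $d=0$, $n^{1/p-1/p^2-\varepsilon}$ when $2\le p<\infty$, or $n^{1/4-\varepsilon}$ when $1\le p\le2$.*

## 6. The Exponents Side by Side

For $L_p$ with $p>2$, we have $m\asymp n^{2/p}$, $\kappa\asymp n^{1-2/p^2}$ and $\Gamma\asymp\kappa^{1/p}$. The same holds at $p=2$ up to logarithms. For $p<2$, we have $m\asymp n$, $\kappa\asymp n^{1-1/p}$ and $\Gamma\asymp n^{1/(2p)}$. The exponents of $n$ are as follows.

| | $1\le p<2$ | $2\le p<\infty$ |
|---|---|---|
| Oracle bound (Brieden et al., 2001) | $1/2$ | $1/p$ |
| Algorithm (Theorem 1) | $1/(2p)$ | $\mathbf{1/p-2/p^3}$ |
| Lower bound (Theorems 2, 3a) | $1/(p+2)$ | $\mathbf{1/p-2/p^3}$ |
| Lower bound with $d=0$ (Theorem 3b) | $1/4$ | $1/p-1/p^2$ |

The optimal exponent is $1/4$ at $p=2$, and it exceeds $1/4$ for every other $p\in[1,1+\sqrt5)$. On $[2,\infty)$ it peaks at $p=\sqrt6$, where it is about $0.272$.

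As another example, take the Euclidean norm of the $K$ largest entries. Here $\varphi(j)=\sqrt{\min(j,K)}$, and the threshold is $\min\{K^{1/2},\,n^{1/2}K^{-1/4}\}$. It reaches $n^{1/3}$ at $K=n^{2/3}$.

## 7. Conclusion

In the convex range of the EC-SVM, every norm considered here leads to a convex program. In the non-convex range, the norm determines how much extra optimism an efficient method needs. Under rETH, and for all symmetric norms satisfying (9), that factor is $\varphi(n/\varphi(\varphi(n)^2))$ up to $n^{\pm\varepsilon}$ and logarithms of the sample size. Polynomially many linear programs attain it. The exact exponent remains open for $p<2$, and for $p>2$ when all features are regularized.

## Appendix A. Proof of Proposition 3

Let $\mathcal L_u=\{r:\mu_u(r)>1/n\}$, so that $|\mathcal L_u|<n$. Call a row $r$ *ambiguous* for $(u,\alpha)$ if $r\vec\alpha=r'\vec\alpha$ for some $r'\in\mathcal L_u$ different from $r$.

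For $r\ne r'$, the expression $(r-r')\vec\alpha$ is a nonzero polynomial in $\alpha$ of degree less than $k$. So for each $u$, a given row is ambiguous for at most $nk$ values of $\alpha$. By averaging, we can fix $\alpha$ such that

$$\sum_{u\in W}\mu_u(\text{ambiguous rows})\le\frac{|W|\,nk}{Q}\le\frac1k. \tag{15}$$

Call $u$ *decided* at a column $c$ if some row $r$ has $\mu_{u,\alpha}(r,c)>(1-1/k)\pi_\alpha(c)$.

Suppose that independent $u_1,\dots,u_k$ were all decided at $c$, with rows $r_1,\dots,r_k$. These rows determine an assignment, which falsifies some clause. For this clause and $a_i=g_i(r_i)$, the left side of (10) exceeds $(k-1)\pi_\alpha(c)$, a contradiction. Therefore the elements decided at $c$ span a space of dimension less than $k$, and there are at most $2^{k-1}$ of them.

Now suppose that $u$ is not decided at $c$, and that $\mu_{u,\alpha}(r',c)>0$ for some $r'\in\mathcal L_u$. Every other row $r$ in the support of $\mu_{u,\alpha}(\cdot,c)$ satisfies $r\vec\alpha=\Phi(u)c=r'\vec\alpha$, and so it is ambiguous. These other rows carry mass at least $\pi_\alpha(c)/k$. Thus, for every undecided pair $(u,c)$,

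$$\mu_{u,\alpha}(\mathcal L_u\times\{c\})\le k\,\mu_{u,\alpha}(\text{ambiguous rows}\times\{c\}).$$

For a decided pair, we bound the left side by $\pi_\alpha(c)$. Summing over $u$ and $c$ and using (15),

$$\sum_u\mu_u(\mathcal L_u)\le2^{k-1}+1\le2^k. \qquad ■$$

## Appendix B. Proof of Theorem 3

In each case we construct a gap for norm maximization. Proposition 2 and the last step of Section 5.3 then apply as before.

### B.1 Part (a)

Let $|W|$ be the largest power of two not exceeding $n^{p/(p+2)}$. Split the $n$ coordinates into blocks indexed by $W$, each of size at most $2n/|W|$. Set $w_j=f_{u,j}$ for $j$ in block $u$.

At an honest point all entries of $w$ are $\pm1$, so $\|w\|_p=n^{1/p}$. In the unsatisfiable case, Proposition 4 gives

$$\|w\|_p\le2^k\,(2n/|W|)^{1/p}+n^{1/p-1/2}\beta\sqrt{|W|}=O_k\big(n^{1/p-1/(p+2)}\log^2n\big).$$

### B.2 Part (b)

First let $p\ge2$. Take $W=U$, where $|U|$ is the largest power of two not exceeding $n^{1/p}$. Define $\omega$ by (11), require $\omega\ge0$, and let $\mathcal K_0$ be the homogenized cone. As in Section 5.3, the following hold with probability $1-o(1)$:

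- in the satisfiable case, the honest point has $\|\omega\|_p^p\ge n^{1-1/p}/2$;
- in the unsatisfiable case, $\|\omega\|_p\le B_0\,t$ on $\mathcal K_0$, where $B_0=2^{k+1}+\beta$.

Fix an integer $\rho$. For each word $I$ of length less than $\rho$ over $\{1,\dots,n\}$, introduce a point $\theta_I\in\mathcal K_0$. Put $t=t(\theta_\emptyset)$. Require $t(\theta_{Ij})=\omega_j(\theta_I)$ when $|I|<\rho-1$, and define $w_{Ij}=\omega_j(\theta_I)$ when $|I|=\rho-1$.

In the satisfiable case, scaled copies of the honest point give $\|w\|_p\ge(n^{1-1/p}/2)^{\rho/p}$ at $t=1$. In the unsatisfiable case, induction on the word length gives $\|w\|_p\le B_0^\rho\,t$.

Every coordinate is at most $t$ in absolute value. Rescale the coordinates other than $w$ so that their total $L_1$ norm is at most $t$. We may then regularize all coordinates, since this changes the objective by at most $t$. The total dimension is $D=n^{\rho+O(k)}$. With $\rho$ a sufficiently large constant multiple of $k/\varepsilon$, the gap exceeds $D^{1/p-1/p^2-\varepsilon/2}$ for large $n$. The instance has size $2^{O(\ell/(\varepsilon k))}$, and $k$ can be chosen after $\varepsilon$.

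For $p<2$, start from the construction for $p=2$. Before rescaling, replace the objective vector $w$ by $Gw$, where $G$ is a random $D'\times D'$ sign matrix and $D'=n^\rho$. With probability $1-o(1)$, the spectral norm of $G$ is $O(\sqrt{D'})$. Then $\|Gw\|_p=O(D'^{1/p}\|w\|_2)$ for every $w$. For the fixed honest $w$, the Paley–Zygmund inequality and the independence of the rows give $\|Gw\|_p=\Omega(D'^{1/p}\|w\|_2)$ with probability $1-o(1)$. The gap is preserved up to a constant. ■
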